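# WHEN AVERAGES DETERMINE INDIVIDUALS: DIMENSION THRESHOLDS FOR N-OF-1 SURROGACY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Surrogate outcomes are validated on population averages and then used to choose treatments for individuals. Counterexamples show that the first kind of validity need not imply the second. We determine when such counterexamples are accidents and when they survive perturbation. Suppose that a treatment has $p$ continuous components and acts on the outcome through $d$ surrogates. Call a component *spare* if the others can move every subject's surrogates in all directions. We prove that, with one spare component and a generic smooth surrogate mechanism, average treatment effects determine individual expected treatment effects. The latent type may be infinite-dimensional, and the outcome may depend on it arbitrarily. Consequently, every exact population-level surrogate has zero individual-level regret, and the regret of any other surrogate map is identified without invertibility of the latent type. We also prove a converse, which yields exact thresholds for $l$-dimensional types: the implication from population to individual generically fails if $p\le d$, generically holds if $p>d+l$, and does neither in between. Finally, for a Gaussian process model of the mechanism, we show that individual-level regret is almost surely bounded by a power of the trial-level error, with an exponent that is optimal up to an absolute factor.

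## 1 INTRODUCTION

A physician who adjusts a therapy until a biomarker improves is making an individual decision on population evidence. The biomarker was accepted because, across trials, average effects on it tracked average effects on a long-term outcome (Buyse et al., 2000). Whether it points to the right treatment for this patient cannot be checked directly, since the patient's outcome will be seen under one treatment at most.

The available results are discouraging. The criterion of Prentice (1989) and its causal successors allow individuals to be harmed (Ma et al., 2021). Margueritte et al. (2026) note that criteria based on unit-level effects are unidentifiable in general, even from infinitely many trials. Anonymous (2027) formalize individual-level surrogacy through the regret of a surrogate map in N-of-1 experiments, and construct a map that predicts every average effect exactly but misleads every subject. They identify the regret by assuming that a single surrogate measurement reveals the subject's latent type, and ask whether it can be evaluated without this invertibility assumption.

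Their counterexamples have as many surrogates as treatment components. If there are more treatment components than surrogates, each subject has curves of treatments that produce the same surrogate value. Under full mediation, that subject's outcome is constant along those curves. Individual errors can then cancel at every treatment only if the curves of different subjects fit together. For a continuum of subjects it is not clear whether this is a real restriction: the unknown outcome mechanism is a function of arbitrarily many variables, while the average response may be a function of only two. We show that it is, unless the curves point in too many directions.

We make the following contributions. In Section 2, we show that "population-level surrogacy implies individual-level surrogacy" is equivalent to a property of the surrogate mechanism alone, which we call rigidity. In Section 3.1, we prove that rigidity is generic given a spare treatment direction. In Section 3.2, we prove that it fails robustly when the response gradients of a subgroup cover all directions. In Section 3.3, we derive the dimension thresholds. In Section 4, we treat approximate surrogates and finite samples. Related work and proofs are in Appendices A.1 and A.2.

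## 2 SETTING

### 2.1 Data-generating process

We use the fully mediated model of Anonymous (2027) within a fixed stratum of the observed covariates, which we suppress. Treatments lie in $\mathcal A=(-1,1)^p$, and the latent type lies in a compact metric space $\mathcal U$. The structural equations are

$$U\sim\nu,\qquad S:=g(A,U)\in\mathbb R^d,\qquad Y:=f_0(S,U,\epsilon_Y),$$

with $A$, $U$ and $\epsilon_Y$ independent. We call $g$ the *surrogate mechanism* and $m(s,u):=\mathbb E[f_0(s,u,\epsilon_Y)]$ the *outcome mechanism*. A subject of type $u$ has expected outcome $\mu^u(a):=m(g(a,u),u)$ and *individual effects* $\mu^u(a)-\mu^u(a')$.

A function $F:\mathbb R^d\times\mathcal U\to\mathbb R$ is *admissible* if it is Borel, bounded on bounded sets, and continuous in $s$. We assume only that $m$ is admissible. In particular, the same change in $S$ may help some types and harm others. We write

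$$\bar F(a):=\int F(g(a,u),u)\,\nu(du),$$

so that $\bar m(a)=\mathbb E[Y(a)]=\mathbb E[Y\mid A=a]$.

### 2.2 Population-level and individual-level surrogate maps

A surrogate map is a continuous function $f:\mathbb R^d\to\mathbb R$. Offered treatments $a$ and $a'$, a subject picks the one with the larger value of $f(g(\cdot,u))$. The *individual-level regret* $r^u(f;a,a')$ is $\max\{\mu^u(a),\mu^u(a')\}$ minus the expected outcome of this choice, with ties resolved unfavorably. The total regret of Anonymous (2027) is its average over attempted pairs.

**Definition 1** (Surrogacy). *Let $B\subseteq\mathcal A$ be open. A map $f$ is a population-level surrogate on $B$ if there are $\beta>0$ and $c\in\mathbb R$ with*

$$\mathbb E[Y(a)]=c+\beta\,\mathbb E[f(S(a))]\qquad\text{for all }a\in B.$$

*It is an individual-level surrogate on $B$ if, for $\nu$-almost every $u$, $r^u(f;a,a')=0$ for all $a,a'\in B$.*

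The first notion is a perfect meta-analytic fit with positive slope. The two are linked by the following property.

**Definition 2** (Rigidity). *The mechanism $g$ is rigid on $B$ if, for every probability measure $\nu$ and every admissible $F$,*

$$\bar F\text{ is constant on }B\quad\Longrightarrow\quad F(g(\cdot,u),u)\text{ is constant on }B\text{ for }\nu\text{-a.e. }u.$$

**Proposition 1** (Meaning of rigidity). *The following are equivalent:*

*(i) $g$ is rigid on $B$.*

*(ii) For every $\nu$ and $m$, every population-level surrogate on $B$ is an individual-level surrogate on $B$.*

*(iii) For every $\nu$, outcome mechanisms with the same average effects on $B$ have the same individual effects on $B$ for $\nu$-a.e. type.*

**Example 1** (Volume and composition of exercise). Let $a=(t,\theta)$ record the volume and composition of a training program, and let $S$ be a fitness marker. Take three equally likely types $u\in\{-1,0,1\}$ with $g(a,u)=t+u\theta$ and $m(s,u)=(3u^2-1)s$. Then $\mathbb E[Y(a)]=\mathbb E[S(a)]=t$, yet the marker reverses the ranking of type $0$.

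Now bend the response of type $0$ to $s=t+\varepsilon\theta^2$, with any $\varepsilon\ne0$. Suppose that $F_1(t+\theta)+F_{-1}(t-\theta)+F_0(s)$ is constant. Applying $\partial_t^2-\partial_\theta^2$ in the sense of distributions gives
$$(1-4\varepsilon^2\theta^2)F_0''(s)=2\varepsilon F_0'(s).$$
Varying $\theta$ at fixed $s$ forces $F_0'=0$, and then $F_{\pm1}$ are constant too. The bent mechanism is rigid: no choice of outcome mechanism restores the counterexample.

## 3 FROM POPULATION-LEVEL TO INDIVIDUAL-LEVEL SURROGACY

Let $\mathcal G$ be the space of maps $g:\mathbb R^p\times\mathcal U\to\mathbb R^d$ whose derivatives in $a$ of every order $k\ge0$ are jointly continuous. We give it the topology of locally uniform convergence of each derivative. When $\mathcal U=[0,1]^l$, let $\mathcal G^\infty$ be the corresponding space with derivatives in both $a$ and $u$.

Both are Fréchet spaces. A set is *residual* if it contains a countable intersection of open dense sets, and a property is *generic* if it holds on a residual set. Example 1 shows that some exceptional mechanisms must be excluded.

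### 3.1 One spare direction suffices

**Definition 3** (Spare direction). *A vector $\xi\in\mathbb R^p$ is spare at $a$ if, for every $u\in\mathcal U$, the $d$ rows of $D_ag(a,u)$ together with $\xi$ are linearly independent.*

Equivalently, every subject's surrogates can be moved in all directions while $\xi\cdot a$ is held fixed. For a scalar surrogate, it suffices that one component, such as a dose, has a positive derivative for everyone and that a second component exists. The condition is open in $(a,g)$, involves no outcomes, and can hold as soon as $p=d+1$.

**Theorem 1** (Averages determine individuals). *Let $\mathcal U$ be any compact metric space. A generic $g\in\mathcal G$ is rigid on every connected open set $B\subseteq\mathcal A$ at each point of which it has a spare direction. The same holds in $\mathcal G^\infty$.*

The order of quantifiers matters. Exact cancellation would obviously be a coincidence if the outcome mechanism were also generic. Here only $g$ is generic, and $\nu$, $m$ and $f$ may be chosen adversarially afterwards.

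The proof gives the treatment components different roles. Averaging over the non-spare components smooths every outcome mechanism, uniformly. A small type-dependent oscillation in the response to the spare component can then be read off from the average outcome. This produces signed combinations of population-wide experiments that isolate any chosen group of types.

**Corollary 1** (Validation, new treatments and identification). *Let $g$ and $B$ be as in Theorem 1.*

*(a) If $f$ is a population-level surrogate on $B$, there is a function $k$ such that, for $\nu$-a.e. $u$,*
$$m(s,u)=\beta f(s)+k(u)\qquad\text{for all }s\text{ in the open set }g(B,u).$$
*Hence $f$ has zero regret on every pair of fully mediated treatments, including new ones, whose responses for that subject lie in $g(B,u)$.*

*(b) If $(\nu,m)$ and $(\nu',m')$ give the same functions $\mathbb E[S(a)]$ and $\mathbb E[Y(a)]$ on $B$, then $\nu=\nu'$. For almost every type, they also give the same regret for every surrogate map and every pair in $B$.*

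Part (a) requires no N-of-1 data. It derives additive confounding from a fit to averages, whereas Anonymous (2027, Theorem 4) assume it in order to obtain a zero-regret map.

Part (b) identifies regret once the response functions $g(\cdot,u)$ are known. These are what long, outcome-free N-of-1 experiments record, and the N-of-1 cohort need only cover the types, not represent their frequencies. Invertibility is not used. Indeed, it is impossible when $\mathcal U=[0,1]^l$ and $l>d$.

### 3.2 When a subgroup can conceal everyone else

For the rest of the main text, let $\mathcal U=[0,1]^l$ with $l\ge1$. A spare direction is one that the subjects' response gradients miss. We now consider the opposite situation.

**Definition 4** (Saturation). *Let $L:\mathcal U\to\mathbb R^{d\times p}$ be smooth, and put $\Xi(u,\lambda):=L(u)^\top\lambda$. An open set $V\subseteq(0,1)^l$ saturates $L$ if every nonzero $\xi\in\mathbb R^p$ is the value of $\Xi$ at a point of $V\times\mathbb R^d$ where $D\Xi$ is surjective.*

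**Theorem 2** (Robust concealment). *Let $\nu$ have a smooth positive density, let $g_0\in\mathcal G^\infty$ and $a_0\in\mathcal A$, and suppose that $V$ saturates $D_ag_0(a_0,\cdot)$. Then there are an open cube $B\ni a_0$ and a neighborhood of $g_0$ with the following property. For every $g$ in the neighborhood and all smooth functions $m_0(s,u)$ and $\psi:\mathbb R^p\to\mathbb R$, there is a $C^1$ outcome mechanism $m$ with*

$$m(\cdot,u)=m_0(\cdot,u)\ \text{ for }u\notin V,\qquad \mathbb E[Y(a)]=\psi(a)\ \text{ for }a\in B.$$

*If $g_0$ is affine in $a$, one can take $B=\mathcal A$.*

Average effects therefore say nothing about subjects outside $V$. For smooth $f$, take $m_0=-f$ and $\psi(a)=\mathbb E[f(S(a))]$. Then $f$ is an exact population-level surrogate that reverses the ranking of every subject outside $V$.

For instance, $g_0(a,u)=a_1\cos Ku+a_2\sin Ku$ is saturated by $V=(0,2\pi/K)$, which is arbitrarily small for large $K$. Unlike in Example 1, no small bend of the responses removes this failure.

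### 3.3 The dimension thresholds

Let $\mathcal R\subseteq\mathcal G^\infty$ consist of the mechanisms that are rigid on every open cube in $\mathcal A$. By Proposition 1, these are the mechanisms for which population-level surrogacy on any such cube implies individual-level surrogacy there.

**Theorem 3** (Dimension thresholds).

*(i) If $p\le d$, then $\mathcal R$ is nowhere dense.*

*(ii) If $d<p\le d+l$, then $\mathcal R$ is residual in one nonempty open set and disjoint from another.*

*(iii) If $p>d+l$, then $\mathcal R$ is residual.*

## 4 APPROXIMATE SURROGATES AND FINITE SAMPLES

Theorem 1 concerns exact fits, and its notion of genericity is topological. We now prove a quantitative statement that holds with probability one in an explicit random-effects model.

Write $a=(t,\theta)\in\mathbb R^{p-1}\times\mathbb R$. Let $g_0\in\mathcal G^\infty$ be any mechanism for which $D_tg_0$ has rank $d$ on $\overline{\mathcal A}\times\mathcal U$. It need not be rigid. Fix $\eta>0$ and $\gamma>l+1$, and set

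$$
\begin{gathered}
g(t,\theta,u):=g_0(t,\theta,u)+\eta\,\Gamma(\theta,u),\qquad \Gamma(\theta,u):=\int_{-1}^\theta W(x,u)\,dx,\\
W(\theta,u):=\sum_{k\in\mathbb Z^l}(1+|k|^2)^{-\gamma/2}e_k(u)\,W_k(\theta).
\end{gathered}\tag{1}
$$

Here $(e_k)$ is the real trigonometric orthonormal basis of the torus $\mathbb T^l=(\mathbb R/2\pi\mathbb Z)^l\supset\mathcal U$. The $W_k$ are independent standard Brownian motions in $\mathbb R^d$ started at time $-1$. Thus each subject's response to the spare component receives a random curve from the cubic smoothing spline prior, with Matérn-type correlation between types.

**Theorem 4** (Stable transfer). *Let $\kappa:=1/(32(\gamma+1))$. For almost every mechanism (1) there is $C<\infty$ such that, for every $\nu$ and every $1$-Lipschitz $F$ with $|F|\le1$,*

$$\sup_{a,a'\in\mathcal A}\big\|F(S(a),U)-F(S(a'),U)\big\|_{L^2(\nu)}\le C\Big(\sup_{a,a'\in\mathcal A}|\bar F(a)-\bar F(a')|\Big)^{\kappa}.\tag{2}$$

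*Almost surely, no such inequality holds with an exponent greater than $1/(\gamma+1)$.*

Suppose that $F=m-\beta f$ satisfies these bounds and that $\beta f$ predicts every average effect within $\delta$. Then (2), together with (3) in Appendix A.2.1, gives

$$\int r^u(f;a,a')\,\nu(du)\le C\delta^\kappa\qquad\text{for every pair }a,a'.$$

The theorem also allows poor surrogate maps to be evaluated. Divide $\mathcal A$ into $K^p$ equal cubes, assign $n$ independent subjects to the treatment at each center, and record only the mean outcome of each arm. Taking $g$ and $\nu$ as known, let $\hat m$ minimize the largest discrepancy between predicted and observed arm means among $1$-Lipschitz functions bounded by $1$. Let $\hat r^u$ be the regret computed from $\hat m$.

**Corollary 2** (Evaluation from arm means). *Fix a mechanism (1) for which (2) holds. Suppose that $|Y|\le1$, $|m|\le1$ and $m$ is $1$-Lipschitz. With probability at least $1-\alpha$,*

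$$\sup_f\,\sup_{a,a'}\int|\hat r^u(f;a,a')-r^u(f;a,a')|\,\nu(du)\le C\left(\frac1K+\sqrt{\frac{\log(2K^p/\alpha)}{n}}\right)^{\kappa}.$$

## 5 DISCUSSION

Whether population-level validation protects individuals depends on the treatments across which it was carried out. Varying only the dose of a single agent generically cannot validate even one biomarker for individual use from averages. Varying both dose and composition generically can. The results also expose a trade-off: adding mediators makes full mediation more plausible, but raises the number of treatment components that must be varied.

Our results have limits. They require full mediation, continuous treatments and a common population across arms. The exponent in Theorem 4 is small and its constant depends on the mechanism, so it establishes polynomial sample complexity without prescribing a practical sample size. Corollary 2 does not account for estimating $g$ and $\nu$. Theorem 2 concerns averages, and the joint law of $(A,S,Y)$ may be more informative. Finally, in the middle regime of Theorem 3, we do not classify mechanisms that have neither a spare direction nor a saturating proper subgroup.

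## A APPENDIX

### A.1 Related work

**Surrogates across multiple experiments.** Jiang et al. (2016) and Wu & Mao (2025) identify principal effects for discrete variables. They use differences between trial populations, a cross-trial invariance assumption and a rank condition. We keep the population fixed and vary the treatment. Bibaut et al. (2024) learn maps satisfying $\mathbb E[Y-f(S)\mid A]=0$ in order to predict average effects. Under the conditions of Corollary 1, any continuous solution of this equation also has zero individual-level regret.

**Triangular models.** Our model is a triangular system with instrument $A$. Invertibility of the latent type is the control-variable condition of Imbens & Newey (2009). Multidimensional first-stage heterogeneity defeats that approach (Kasy, 2011), and identification can fail even in linear models (Hoderlein et al., 2017). The closest positive result we know is that of Gautier & Hoderlein (2011), who use Radon inversion for a binary endogenous variable with a linear random-coefficient selection equation. De Paula & Tamer (2026) use repeated observations to learn about individual responses to an instrument, also with a binary endogenous variable. Theorem 1 allows a continuous vector mediator and infinite-dimensional heterogeneity in both equations, using $d+1$ instruments with arbitrarily small support.

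**Generic identification.** Genericity of completeness is studied by Andrews (2017) and Chen et al. (2014), and generic recovery of individual from aggregate behavior by Chiappori & Ekeland (2009). Our operator $F\mapsto\bar F$ can be perturbed only through $g$, so general arguments for generic injectivity do not apply. Theorem 2 shows that their conclusion can be false here. The same operator appears in continuously additive regression (Müller et al., 2013; Wang & Ruppert, 2013), where the predictor is a random function. Here the functions $g(a,\cdot)$ form only a $p$-parameter family.

**Webs and Radon transforms.** For finitely many types and $d=1$, a failure of rigidity is an *abelian relation* of the web formed by the level sets of the responses. It is classical that generic finite webs have none, and Example 1 uses Abel's elimination method (Pereira & Pirio, 2015). That method removes types one at a time and does not reach a continuum, where Theorems 1 and 2 show that both behaviors occur. The proof of Theorem 2 uses the standard approximate inverse of a generalized Radon transform (Beylkin, 1984) and Kuranishi's change of variables (Hörmander, 1971).

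### A.2 Deferred proofs

#### A.2.1 Proofs of Proposition 1 and Corollary 1

Let $F=m-\beta f$ with $\beta>0$. If $f$ may select $a'$ although $a$ is better, then $f(g(a,u))\le f(g(a',u))$. Therefore

$$r^u(f;a,a')\le|F(g(a,u),u)-F(g(a',u),u)|.\tag{3}$$

For a population-level surrogate, $\bar F$ is constant. This gives (i) ⇒ (ii). Taking $F=m-m'$ gives (i) ⇔ (iii).

For (ii) ⇒ (i), suppose that $(\nu,F)$ violates rigidity. By continuity in $s$, some rational pair $a,a'\in B$ has a nonzero $F$-contrast on a set of types of positive measure. Any $f$ is a population-level surrogate for both outcome mechanisms $f\pm KF$. For large $K$, these two mechanisms order the pair strictly and oppositely on a set of positive measure. So (ii) fails for one of them.

Corollary 1(a) is rigidity applied to $m-\beta f$. The set $g(B,u)$ is open because $g(\cdot,u)$ is a submersion on $B$.

For (b), let $\rho$ be the bounded density of $\nu-\nu'$ with respect to $(\nu+\nu')/2$. Apply rigidity under the latter measure to $F(s,u)=\rho(u)s_1$. The first coordinate of $g(\cdot,u)$ is nonconstant for every $u$, so $\rho=0$ almost everywhere and $\nu=\nu'$. Now apply (iii). ∎

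#### A.2.2 Proof of Theorem 1

Let $Q$ be a bounded open box in linear coordinates $a=(t,\theta)\in\mathbb R^{p-1}\times\mathbb R$. Let $O_Q$ be the open set of mechanisms for which $D_tg$ has rank $d$ on $\overline Q\times\mathcal U$.

**Step 1: Averaging over $t$ smooths every outcome mechanism.** For $g\in O_Q$, define

$$R:=D_tg^\top(D_tg\,D_tg^\top)^{-1},\qquad T_i\chi:=-\sum_j\partial_{t_j}(R_{ji}\chi).$$

Let $\phi:\mathbb R^d\to\mathbb R$ be smooth and $y\in\mathbb R^d$. The chain rule gives $\sum_jR_{ji}\partial_{t_j}[\phi(g+y)]=(\partial_i\phi)(g+y)$. Hence, for smooth $\chi$ compactly supported in the $t$-range of $Q$,

$$\int\chi\,(\partial_i\phi)(g+y)\,dt=\int(T_i\chi)\,\phi(g+y)\,dt.\tag{4}$$

Fix $\chi\in C_c^\infty(Q)$ and put

$$H(\theta,y):=\int\chi(t,\theta)\,\phi(g(t,\theta,u)+y)\,dt.$$

After differentiating $H$, every derivative falling on $\phi$ can be removed by (4). Thus each derivative of $H$ in $(\theta,y)$ is bounded by $C\|\phi\|_\infty$, where $C$ does not depend on $\phi$, $u$ or $y$.

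**Step 2: An open dense approximation property.** Fix also a continuous $z:\mathcal U\to\mathbb R^d$, taken smooth in the case of $\mathcal G^\infty$. For $w\in C_c^\infty(Q)$, set

$$\mathcal E(g,w):=\sup_{u,\phi}\left|\int w(a)\,\phi(g(a,u))\,da-z(u)\cdot\int\chi(a)\,\nabla\phi(g(a,u))\,da\right|,$$

where $\phi$ ranges over smooth functions with $\|\phi\|_\infty\le1$. We claim that, for each integer $j\ge1$, the set

$$O_{Q,\chi,z,j}:=\{g\in O_Q:\ \mathcal E(g,w)<1/j\text{ for some }w\}$$

is open and dense in $O_Q$.

For openness, differentiate the expression inside the absolute value along the segment from $g$ to a nearby $g'$. Apply (4) once to the first term and twice to the second. The derivative is at most $C\sup_u\|g'(\cdot,u)-g(\cdot,u)\|_{C^2(\overline Q)}$, with $C$ locally uniform in the mechanism and independent of $\phi$ and $u$. So $\mathcal E(\cdot,w)$ is continuous.

For density, fix $g\in O_Q$ and a basic neighborhood of it. This neighborhood constrains derivatives only up to some finite order $k$. Set

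$$\epsilon_n:=n^{-k-1},\qquad y_n:=\epsilon_n\cos(n\theta)\,z(u),\qquad g_n:=g+y_n,\qquad w_n:=\frac{2}{\epsilon_n}\cos(n\theta)\,\chi.$$

For large $n$, $g_n$ lies in the neighborhood. It lies in $O_Q$ because $D_tg_n=D_tg$. Expanding $H$ in $y$ gives, uniformly in $u$ and $\phi$,

$$\int w_n\phi(g_n)\,da=\frac2{\epsilon_n}\int\cos(n\theta)H(\theta,0)\,d\theta+\int(1+\cos2n\theta)\,z\cdot\nabla_yH(\theta,0)\,d\theta+O(\epsilon_n).$$

The function $H$ is compactly supported in $\theta$. By Step 1, integrating by parts $k+2$ times shows that the first term is $O(1/n)$. One integration by parts does the same for the term containing $\cos2n\theta$. On the other hand,

$$z\cdot\int\chi\nabla\phi(g_n)\,da=\int z\cdot\nabla_yH(\theta,y_n)\,d\theta=\int z\cdot\nabla_yH(\theta,0)\,d\theta+O(\epsilon_n).$$

Hence $\mathcal E(g_n,w_n)=O(1/n)$, which proves the claim.

**Step 3: The residual set.** Let $Q$ range over rational boxes in rational linear coordinates. Let $\chi$ range over a countable $C^1$-dense subset of $C_c^\infty(Q)$, and $z$ over a countable dense subset of $C(\mathcal U;\mathbb R^d)$. Each set $O_Q\setminus O_{Q,\chi,z,j}$ is nowhere dense. Fix $g$ outside their countable union.

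**Step 4: Rigidity.** Let $B$ be as in the theorem and let $\bar F$ be constant on $B$. Subtract the constant, cut $F$ off away from $g(\overline{\mathcal A}\times\mathcal U)$, and rescale. We may then assume that $\bar F=0$ on $B$ and $|F|\le1$.

Take one of our boxes $Q\subseteq B$ with $g\in O_Q$, and define

$$b_{\chi,i}(u):=\int(T_i\chi)(a,u)\,F(g(a,u),u)\,da.$$

Once its second term is rewritten by (4), the bound defining $\mathcal E$ extends to continuous $\phi$ by mollification. Apply it to $\phi=F(\cdot,u)$ and integrate over $\nu$. Since $\int w\bar F\,da=0$,

$$\left|\int z\cdot b_\chi\,d\nu\right|\le\inf_w\mathcal E(g,w)=0.$$

The functions $z$ are dense, so $b_\chi=0$ almost everywhere. The functions $\chi$ form a countable dense set, so outside one null set we have $b_\chi(u)=0$ for all $\chi\in C_c^\infty(Q)$.

For such $u$, each coordinate $a_k$ and every test function $\chi$,

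$$-\int(\partial_{a_k}\chi)\,F(g,u)\,da=\sum_i\int T_i(\chi\,\partial_{a_k}g_i)\,F(g,u)\,da=0.$$

The first equality follows from (4) when $F(\cdot,u)$ is smooth, and by approximation in general. Thus $F(g(\cdot,u),u)$ is constant on $Q$.

Finally, if $\xi$ is spare at $a$, then $D_tg(a,u)$ has rank $d$ for all $u$ in coordinates with $\theta=\xi\cdot a$. By compactness of $\mathcal U$, this persists on a small box in nearby rational coordinates. So countably many of the boxes just considered cover $B$. Connectedness of $B$ completes the proof. ∎

#### A.2.3 Proof of Theorem 2

Let $L:=D_ag_0(a_0,\cdot)$ and $g_*(a,u):=L(u)a$, and let $\rho$ be the density of $\nu$. We first prove the following claim.

*There is an open neighborhood $\mathcal N$ of $g_*$ such that, for $g\in\mathcal N$, every smooth $\psi$ equals $\bar F$ on $\mathcal A$ for some $C^1$ function $F$ that vanishes for $u\notin V$.*

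**Step 1: Distributing frequencies among types.** The set where $\Xi\neq0$ and $D\Xi$ is surjective is open and invariant under positive scaling of $\lambda$. By saturation and compactness of the unit sphere, there is a smooth $q_0\ge0$ on $V\times(\mathbb R^d\setminus\{0\})$ such that:

- $q_0$ is positively homogeneous of degree $p-d$ in $\lambda$;
- its support lies in the set just described and has compact intersection with $\{|\lambda|=1\}$;
- $\Xi$ maps $\{q_0>0\}$ onto $\mathbb R^p\setminus\{0\}$.

The image of $q_0\,du\,d\lambda$ under $\Xi$ has a density $\sigma_0$ on $\mathbb R^p\setminus\{0\}$ that is smooth, positive and homogeneous of degree zero. Put $q:=q_0/(\sigma_0\circ\Xi)$. The image of $q\,du\,d\lambda$ is then Lebesgue measure.

For $a,b\in[-3,3]^p$, define

$$\Xi_{a,b}(u,\lambda):=\int_0^1D_ag(b+x(a-b),u)^\top\lambda\,dx,$$

so that $\lambda\cdot(g(a,u)-g(b,u))=\Xi_{a,b}\cdot(a-b)$. For $g$ near $g_*$, this map is a submersion on the support of $q$, and $|\Xi_{a,b}|\asymp|\lambda|$ there. The image of $q\,du\,d\lambda$ under it has a density $\sigma_g(a,b,\xi)$, homogeneous of degree zero in $\xi$. Moreover,

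$$\sigma_g\to1\text{ as }g\to g_*,\text{ with all derivatives in }(a,b),\text{ uniformly in }a,b\text{ and }\xi\ne0.\tag{5}$$

To see this, it suffices to take $|\xi|=1$, so that only a compact part of the support of $q$ matters. Use a finite partition of unity, and on each piece complete $\Xi$ to local coordinates $(\Xi,y)$. For $g$ near $g_*$, $(\Xi_{a,b},y)$ are also coordinates. Then $\sigma_g$ is a finite sum of integrals over $y$ of localized copies of $q$ times a Jacobian, and (5) follows from the inverse function theorem.

**Step 2: A candidate solution.** Choose $\zeta\in C_c^\infty((-2,2)^p)$ equal to $1$ on $\mathcal A$, and let $N:=p+2$. For $v$ in the complex Sobolev space $H^N(\mathbb R^p)$, define

$$F_v(s,u):=\frac1{(2\pi)^p\rho(u)}\int q(u,\lambda)\,e^{i\lambda\cdot s}\left[\int e^{-i\lambda\cdot g(b,u)}\zeta(b)v(b)\,db\right]d\lambda.$$

On the support of $q$, the phase in brackets has $b$-gradient of size $|\Xi_{b,b}|\asymp|\lambda|$. Integrating by parts $N$ times bounds the bracket by $C(1+|\lambda|)^{-N}\|v\|_{H^N}$. A derivative in $s$ or $u$ costs at most a factor $1+|\lambda|$, and $|\lambda|^{p-d}(1+|\lambda|)^{1-N}$ is integrable on $\mathbb R^d$. So $F_v$ is $C^1$, and it vanishes for $u\notin V$.

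**Step 3: Its average is close to $v$.** In the integral defining $\bar F_v(a)$, insert the factor $\exp(-\epsilon|\Xi_{a,b}|^2)$ inside the bracket. Its $b$-derivatives are bounded uniformly in $\epsilon$ and $\lambda$. The bound of Step 2 therefore persists, and dominated convergence applies as $\epsilon\downarrow0$. For fixed $\epsilon$, we may use Fubini's theorem and change variables. This gives

$$\zeta(a)\bar F_v(a)=\lim_{\epsilon\downarrow0}\frac1{(2\pi)^p}\iint e^{i\xi\cdot(a-b)-\epsilon|\xi|^2}\zeta(a)\zeta(b)\,\sigma_g(a,b,\xi)\,v(b)\,d\xi\,db.$$

On $[-\pi,\pi]^{2p}$, expand

$$\zeta(a)\zeta(b)\,(\sigma_g(a,b,\xi)-1)=\sum_{j,k\in\mathbb Z^p}\sigma_{jk}(\xi)\,e^{ij\cdot a+ik\cdot b}.$$

By (5), $\|\sigma_{jk}\|_\infty\le o(1)\,(1+|j|+|k|)^{-2N-2p-1}$ as $g\to g_*$, uniformly in $j,k$.

Choose $\tilde\zeta\in C_c^\infty((-3,3)^p)$ equal to $1$ on the support of $\zeta$. Let $M_j$ be multiplication by $\tilde\zeta(a)e^{ij\cdot a}$, and let $\sigma_{jk}(D)$ be the Fourier multiplier with symbol $\sigma_{jk}$. On $H^N$, these operators have norms at most $C(1+|j|)^N$ and $\|\sigma_{jk}\|_\infty$. We may therefore pass to the limit term by term:

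$$\zeta\bar F_v=\zeta^2v+Pv,\qquad P:=\sum_{j,k}M_j\,\sigma_{jk}(D)\,M_k,\qquad\|P\|_{H^N\to H^N}=o(1).$$

Choose $\mathcal N$ so that $\|P\|<1$, and set $v:=(I+P)^{-1}(\zeta\psi)$. On $\mathcal A$ we have $\bar F_v=v+Pv=\psi$. Taking the real part of $F_v$ proves the claim.

**Step 4: Rescaling.** Put $g^{(r)}(a,u):=(g(a_0+ra,u)-g(a_0,u))/r$. As $r\downarrow0$, $g_0^{(r)}\to g_*$ in $\mathcal G^\infty$. Fix $r$ with $g_0^{(r)}\in\mathcal N$ and $B:=a_0+r\mathcal A\subseteq\mathcal A$. Then $g^{(r)}\in\mathcal N$ for all $g$ near $g_0$.

A solution $F$ for $g^{(r)}$ on $\mathcal A$ yields the solution $F((s-g(a_0,u))/r,u)$ for $g$ on $B$. Apply this with target $\psi-\bar m_0$, and add the solution to $m_0$. If $g_0$ is affine in $a$, take $a_0=0$ and $r=1$. ∎

#### A.2.4 Proof of Theorem 3

**(i)** Fix an interior type $u_0$. The mechanisms for which $D_ag(0,u_0)$ has rank $p$ form an open dense set. For such $g$, choose a coordinate $i$ and an open cube $V'\ni u_0$ on which $D_ag(0,\cdot)$ has rank $p$ and $\nabla_ag_i(0,\cdot)\ne0$.

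A smaller cube $V\subset V'$ is saturating, because $\Xi$ is already surjective and linear in $\lambda$. Apply Theorem 2 with uniform $\nu$, $m_0=s_i$ and $\psi=0$. The average is constant on a cube around $0$, while the outcomes of types in $V'\setminus V$ are not. So $g\notin\mathcal R$.

**(ii)** Since $p-1\ge d$, the open set of mechanisms with $\operatorname{rank}D_tg=d$ on $\overline{\mathcal A}\times\mathcal U$ is nonempty. By Theorem 1, $\mathcal R$ is residual in it.

For the other open set, take a unit vector $\omega_1\in\mathbb R^p$ and complete it to a basis $\omega_1,\dots,\omega_p$. Since $l\ge p-d$, we can define

$$(u,\lambda)\mapsto\sum_{i\le d}\lambda_i\omega_i+\lambda_1\sum_{j\le p-d}u_j\omega_{d+j},\qquad u\in\mathbb R^l,\ |u|<1.$$

At $u=0$ and $\lambda=(1,0,\dots,0)$, this map has value $\omega_1$ and surjective derivative. Its regular points therefore cover an open cone around $\omega_1$. Finitely many such cones cover $\mathbb R^p\setminus\{0\}$.

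Place rescaled copies of the corresponding maps on disjoint closed balls inside a small open cube $V\subset\mathcal U$. Extend them to a smooth $L$ whose first row is nonzero on an open set outside $V$. Then $V$ saturates $L$. Theorem 2, with $m_0=s_1$ and $\psi=0$, shows that no mechanism near $L(u)a$ is rigid on $\mathcal A$.

**(iii)** Fix rational $a,a'\in\mathcal A$. The condition that $D_ag$ has rank $d$ on $[a,a']\times\mathcal U$ is open. To see that it is dense, add to $g$ a linear map with matrix $M$. The condition fails only if $M=M'-D_ag(b,u)$ for some $b\in[a,a']$, some $u$, and some $M'$ of rank less than $d$. These matrices are covered by smooth images of manifolds of dimension at most

$$dp-(p-d+1)+1+l<dp,$$

so they form a null set. Thus a generic $g$ satisfies both Theorem 1 and this condition for all rational pairs.

At a point $b$ of such a segment, the set $\{D_ag(b,u)^\top\lambda:u\in\mathcal U,\lambda\in\mathbb R^d\}$ is null, because $d+l<p$. Every vector outside it is spare.

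Now let $\bar F$ be constant on a cube $B$. Every rational segment in $B$ has a connected neighborhood in $B$ on which spare directions exist. By Theorem 1, for almost every $u$, the function $F(g(\cdot,u),u)$ takes the same value at all rational points of $B$. By continuity, it is constant. ∎

#### A.2.5 Proofs of Theorem 4 and Corollary 2

Choose $\gamma'$ with $l/2+1<\gamma'<\gamma-l/2$, and let $\mathbb H:=H^{\gamma'}(\mathbb T^l;\mathbb R^d)$. This space embeds in $C^1$. Since $\sum_k(1+|k|^2)^{\gamma'-\gamma}<\infty$, $W$ is a continuous Wiener process in $\mathbb H$. Let $\Sigma$ be the covariance of a unit increment.

Almost surely, $g$ is Lipschitz in $(a,u)$, and $D_ag$ is bounded and Lipschitz in $t$. Below, $C$ may depend on the realized mechanism, but not on $F$, $\nu$, $t$, $\theta$ or any scale parameter.

**Step 1: Every short interval contains a representative sample of curvatures.** Let $n$ be a power of two and $\tau:=n^{-5}$. Divide $[-1,1]$ into $n$ equal blocks, and each block into $n^4$ cells of length $2\tau$. For a cell with center $\theta_i$, put

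$$Z_i:=\sqrt{3/2}\;\tau^{-3/2}\,[\Gamma(\theta_i+\tau)-2\Gamma(\theta_i)+\Gamma(\theta_i-\tau)]\in\mathbb H.$$

The bracket equals $\int_{-\tau}^\tau(\tau-|x|)\,dW(\theta_i+x)$. So the $Z_i$ are independent centered Gaussian vectors with covariance $\Sigma$.

In each block, the averages of $Z_i\otimes Z_i$ and of $\|Z_i\|_{\mathbb H}^2$ have mean squared error $O(n^{-4})$, the former in Hilbert–Schmidt norm. By Chebyshev's inequality, the probability that either error exceeds $1/n$ in some block is $O(1/n)$. This is summable over powers of two. By Borel–Cantelli, almost surely, for all $n$ and all blocks,

$$\Big\|n^{-4}\sum_iZ_i\otimes Z_i-\Sigma\Big\|_{\rm HS}\le\frac Cn,\qquad n^{-4}\sum_i\|Z_i\|_{\mathbb H}^2\le C.\tag{6}$$

This event does not involve $F$ or $\nu$. Steps 2 to 5 are deterministic on it.

**Step 2: Smoothing.** By uniform approximation, we may assume that $F$ is smooth. Let $\delta>0$ bound the oscillation of $\bar F$. It suffices to treat small $\delta$. Set $h:=\delta^\kappa$ and choose $n$ with $\delta^{-1/8}\le n<2\delta^{-1/8}$. Note that $h\ge n^{-1/2}$.

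Let $\chi_h$ be a fixed smooth probability density rescaled to have support in $(-h,h)^{p-1}$. Fix $t\in[-1+h,1-h]^{p-1}$ and define

$$H(\theta,y,u):=\int\chi_h(t-t')\,F(g_0(t',\theta,u)+y,u)\,dt'.$$

By (4) applied to $g_0$, each first derivative of $H$ in $(\theta,y)$ has the form $\int J(t',\theta,u)F(g_0+y,u)\,dt'$. Here $J$, $\partial_\theta J$ and $\nabla_uJ$ have $L^1(dt')$-norm at most $C/h$. These first derivatives are therefore $C/h$-Lipschitz in $(\theta,y,u)$. In particular,

$$b_\theta(u):=\nabla_yH(\theta,\eta\Gamma(\theta,u),u)=\int\chi_h(t-t')\,\nabla_sF(g(t',\theta,u),u)\,dt'$$

is bounded by $1$ and is $C/h$-Lipschitz in $(\theta,u)$.

**Step 3: Second differences of the average control $b_\theta$ weakly.** The function

$$\Phi(\theta):=\int H(\theta,\eta\Gamma(\theta,u),u)\,\nu(du)=\int\chi_h(t-t')\,\bar F(t',\theta)\,dt'$$

has oscillation at most $\delta$. A first-order expansion of $H$ gives

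$$\Phi(\theta_i+\tau)-2\Phi(\theta_i)+\Phi(\theta_i-\tau)=\eta\sqrt{2/3}\;\tau^{3/2}\int b_{\theta_i}\cdot Z_i\,d\nu+O(\tau^2/h).$$

Fix $\theta$ and define $\Lambda(z):=\int b_\theta\cdot z\,d\nu$, a functional of norm at most $C$ on $\mathbb H$. For cells in a block containing $\theta$, we have $|b_\theta-b_{\theta_i}|\le C/(nh)$. Hence

$$|\Lambda(Z_i)|\le C\left(\delta n^{15/2}+\frac{n^{-5/2}}h+\frac{\|Z_i\|_{\mathbb H}}{nh}\right).$$

By (1), the quadratic form of $\Sigma$ at $\Lambda$ is $\|\Lambda\|_{H^{-\gamma}}^2$. Squaring, averaging over the block and using (6), we obtain

$$\|\Lambda\|_{H^{-\gamma}}^2\le C\left(\frac1n+\delta^2n^{15}+\frac1{n^2h^2}\right)\le C\delta^{1/8}.$$

That is, $\|\Lambda\|_{H^{-\gamma}}\le Ch^{2\gamma+2}$.

**Step 4: Interpolation.** Extend $b_\theta$ to a function on $\mathbb T^l$ that is bounded by $C$ and $C/h$-Lipschitz. Mollify it at scale $h^2$ to obtain $z$ with $\|z-b_\theta\|_\infty\le Ch$ and $\|z\|_{H^\gamma}\le Ch^{-2\gamma}$. Then

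$$\|b_\theta\|_{L^2(\nu)}^2=\Lambda(z)+\int b_\theta\cdot(b_\theta-z)\,d\nu\le Ch^2+Ch\|b_\theta\|_{L^2(\nu)}.$$

So $\|b_\theta\|_{L^2(\nu)}\le Ch$, uniformly in $t$ and $\theta$.

**Step 5: Individual contrasts.** Let $\Delta(a,u):=F(g(a,u),u)$, and let $\Delta_h$ be its convolution with $\chi_h$ in $t$. Since $|\nabla_sF|\le1$ and $D_ag$ is Lipschitz in $t$,

$$\nabla_a\Delta_h(t,\theta,u)=D_ag(t,\theta,u)^\top b_\theta(u)+O(h).$$

This has $L^2(\nu)$-norm at most $Ch$ throughout $[-1+h,1-h]^{p-1}\times[-1,1]$. Integrating along segments bounds all contrasts of $\Delta_h$ on this box by $Ch$ in $L^2(\nu)$. Since $\Delta$ is Lipschitz, replacing $\Delta_h$ by $\Delta$ and extending to $\mathcal A$ costs another $Ch$. This proves (2).

**Step 6: Upper limit on the exponent.** Let $\nu$ have a smooth density $\rho$ compactly supported in $(0,1)^l$. Take

$$F_n(s,u):=c\,n^{-1}\cos(nu_1)\,s_1,$$

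with $s_1$ clipped outside the range of $g_1$. For small $c>0$, every $F_n$ is $1$-Lipschitz and bounded by $1$.

The contribution of $g_0$ to $\bar F_n$ decays faster than any power of $n$, by integration by parts in $u_1$. The contribution of $\Gamma$ is $c\eta/n$ times the integral of a Brownian motion with variance parameter $\|\rho\cos(nu_1)\|_{H^{-\gamma}}^2=O(n^{-2\gamma})$. Gaussian tails and Borel–Cantelli give $\|\bar F_n\|_\infty=O(n^{-\gamma-1}\log n)$ almost surely.

By the rank assumption, there are $a,a'$ differing only in $t$ for which $D(u):=g_1(a,u)-g_1(a',u)$ is nonzero in $L^2(\nu)$. The left side of (2) is at least

$$cn^{-1}\|D\cos(nu_1)\|_{L^2(\nu)}\sim cn^{-1}\|D\|_{L^2(\nu)}/\sqrt2.$$

Thus no exponent greater than $1/(\gamma+1)$ is possible. ∎

**Proof of Corollary 2.** A minimizer $\hat m$ exists by the Arzelà–Ascoli theorem. By Hoeffding's inequality, with probability at least $1-\alpha$, every arm mean is within $\epsilon:=\sqrt{2\log(2K^p/\alpha)/n}$ of its expectation.

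Put $F:=(\hat m-m)/2$. Since $m$ is feasible, $|\bar F|\le\epsilon$ at every grid point. Since $\bar F$ is Lipschitz, $|\bar F|\le\epsilon+C/K$ on $\mathcal A$. Now apply (2).

For any $f$, the pair regret is the positive part, the negative part or the absolute value of the outcome contrast, according to the choice made by $f$. It is therefore $1$-Lipschitz in that contrast, as observed by Anonymous (2027, Proposition 1). The bound follows uniformly in $f$. ∎
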